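# Exact high moments of the RV coefficient: the exponent one half is optimal under the exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Under invariant orthogonal integration, the first four null moments of the RV coefficient are short functions of two kernel spectra, and the sign of the skewness can be read off the two scree plots. We determine how far this can be carried to higher orders. The classical zonal expansion gives the moment of order $q$ in time $\exp(O(\sqrt q))$, up to a factor polynomial in the length of the input. We prove that, under the counting exponential time hypothesis, no deterministic algorithm improves this to $\exp(o(\sqrt q/\log q))$ in the worst case. The same bound holds for merely finding the sign of a centered moment of odd order.

The proof rests on an unconditional reduction: the perfect matchings of a bipartite graph with $m$ vertices and degrees at most three can be counted in polynomial time from RV moments of order $O(m^2\log^2m)$.

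## 1 Introduction

The RV coefficient (Escoufier, 1973) compares two configurations of the same $n$ objects. Bavaud (2022) proposed to test it against a uniformly random relative orientation of the configurations, and computed its first four null moments. The second and third centered moments are each a single product of spectral moments. The fourth required a machine enumeration of $105^2$ pairs of pairings, and Bavaud expressed the hope that such enumerations could be replaced by mathematical arguments. This contribution bounds what any exact method can achieve at a general order $q$. The main results, Theorems 1 and 2, are stated in section 3.1.

One improvement is classical. The expansion of James (1964) in *zonal polynomials* replaces the pairings by the integer partitions of $q$, whose number is $\exp(\Theta(\sqrt q))$. Algorithms for these polynomials have been developed by Koev and Edelman (2006) and, for the related spherical functions on pairings, by Eremeev, Said and Borovitskiy (2026). For the unitary group, the determinant formula of Harish-Chandra (1957) avoids partitions altogether and leads to efficient algorithms (Leake and Vishnoi, 2020). For the orthogonal moments, we know of no published lower bound. The closest published result seems to be the algebraic hardness of certain monomial symmetric polynomials (Curticapean, Limaye and Srinivasan, 2022), from which we borrow the idea of prescribing power sums freely.

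We show that, under the *counting exponential time hypothesis*, the cost of the zonal expansion is optimal up to a factor $\log q$ in the exponent. A polynomial reduction from a hard counting problem would give only a bound $\exp(q^c)$ for some $c>0$. To reach the exponent $1/2$, a graph with $m$ vertices must be encoded in moments of order $m^{2+o(1)}$.

The encoding has three steps. The moments are first continued to negative dimensions, where their generating function is a differential operator applied to a product of $N$ identical factors (sections 3.2 and 3.3). A polynomial change of variable then puts these factors on different branches of one multivalued function, using only orders $O(N^2)$ (section 3.4). This is the central step. Finally, variables lying close together on different branches become the edges of a graph (sections 3.5 and 3.6).

The last two sections concern the third moment, whose sign is the product of the signs of the two spectral skewnesses. At high odd orders, the sign obeys the same lower bound as the value (section 3.7). The factorization itself fails for every centered moment of order $q\ge4$, when $n>q$ (section 3.8).

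## 2 Null moments and running times: a concise reminder

### 2.1 The RV coefficient and its zonal expansion

Consider $n$ objects with positive weights $\mathbf f$ summing to one. A Euclidean configuration is specified by its *standard kernel*, a positive semi-definite matrix annihilating $\sqrt{\mathbf f}$. For two non-zero standard kernels,

$$
\mathtt{CV}=\operatorname{Tr}(\mathbf K_X\mathbf K_Y),\qquad \mathtt{RV}=\mathtt{CV}\big/\sqrt{\operatorname{Tr}(\mathbf K_X^2)\operatorname{Tr}(\mathbf K_Y^2)} .
$$

Put $d=n-1$, and let $\boldsymbol\lambda,\boldsymbol\mu\in\mathbb R_+^d$ be the non-trivial spectra. Any such spectra can occur, whatever the weights. Under invariant orthogonal integration, $\mathtt{CV}$ is distributed as $\operatorname{Tr}(\boldsymbol\Lambda\mathbf T\mathbf M\mathbf T^\top)$, where $\boldsymbol\Lambda=\operatorname{diag}(\boldsymbol\lambda)$, $\mathbf M=\operatorname{diag}(\boldsymbol\mu)$, and $\mathbf T$ is Haar distributed on $\mathbb O_d$. The denominator of $\mathtt{RV}$ is constant. A subscript $c$ denotes centering.

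Let $P^{(\alpha)}_\kappa$ and $Q^{(\alpha)}_\kappa$ be the Jack functions and their duals (Macdonald, 1995, VI.10), written as polynomials in the power sums $\mathbf x=(x_1,x_2,\dots)$. They satisfy the *Cauchy identity*

$$
\sum_\kappa P^{(\alpha)}_\kappa(\mathbf x)\,Q^{(\alpha)}_\kappa(\mathbf y)=\exp\sum_{r\ge1}\frac{x_ry_r}{\alpha r}. \tag{1}
$$

They also satisfy a *duality*: the substitution $x_r\mapsto2(-1)^{r-1}x_r$ turns $P_\kappa^{(2)}$ into $Q^{(1/2)}_{\kappa'}$ and $Q_\kappa^{(2)}$ into $P^{(1/2)}_{\kappa'}$, where $\kappa'$ is the conjugate partition. Define

$$
\Phi_q(\mathbf x,\mathbf y;d)=2^qq!\sum_{\kappa\vdash q}\frac{P^{(2)}_\kappa(\mathbf x)\,Q^{(2)}_\kappa(\mathbf y)}{\prod_{(i,j)\in\kappa}(d+2j-i-1)} . \tag{2}
$$

The expansion of James (1964) states that $\mathbb E(\mathtt{CV}^q)=\Phi_q(\mathbf x,\mathbf y;d)$ for $x_r=\operatorname{Tr}(\mathbf K_X^r)$ and $y_r=\operatorname{Tr}(\mathbf K_Y^r)$. If $d<q$, partitions with more than $d$ parts are omitted.

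The numerator in (2) equals $Z_\kappa(\mathbf x)Z_\kappa(\mathbf y)$ divided by a positive divisor of $(2q)!$. The zonal polynomials $Z_\kappa$ have integer coefficients, bounded in absolute value by $(2q)!$ (Macdonald, 1995, VII.2).

### 2.2 The counting exponential time hypothesis

All algorithms are deterministic. The hypothesis #ETH (Dell et al., 2014) states that, for some $\varepsilon>0$, the solutions of a 3-CNF formula with $m$ variables cannot be counted in time $O(2^{\varepsilon m})$. It follows from the usual exponential time hypothesis.

Curticapean (2018, Theorem 1.1) proved that, under #ETH, the perfect matchings of bipartite graphs with $m$ vertices and $O(m)$ edges cannot be counted in time $2^{o(m)}$. This remains true for degrees at most three. Indeed, replacing a vertex by a path on three vertices, whose two ends share the original edges, preserves bipartiteness and the number of perfect matchings. After $O(m)$ such replacements, all degrees are at most three.

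## 3 The cost of the moments of the RV coefficient

### 3.1 Main result and significance testing

The input consists of an order $q$ and two rational spectra of total bit length $L$. We consider three tasks:

- **(M)** compute $\mathbb E(\mathtt{CV}^q)$;
- **(C)** compute the cumulant of order $q$ of $\mathtt{CV}$;
- **(S)** for odd $q$, find the sign of $\mathbb E(\mathtt{RV}_c^q)$.

**Theorem 1 (Main result).** *Each of the three tasks can be performed in time $\exp(O(\sqrt q))\,L^{O(1)}$. Under #ETH, none of them can be performed on all inputs in time*

$$
\exp\big(o(\sqrt q/\log q)\big)\,L^{O(1)} . \tag{3}
$$

*For (M) and (C), the lower bound holds even if all eigenvalues are integers between $0$ and $n$.*

**Corollary 1.** *Under #ETH, each task is solvable in time $\exp(O(q^\gamma))L^{O(1)}$ if and only if $\gamma\ge1/2$. Moreover, the odd centered moments of $\mathtt{RV}$ cannot be approximated in time (3) within any positive multiplicative factor.*

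Task (C) supplies the coefficients needed to continue Bavaud's Cornish–Fisher test beyond the kurtosis.

The upper bound is a routine consequence of (2). The number $p(q)$ of partitions is at most $\exp(\pi\sqrt{2q/3})$. Products of power sums can be expanded in monomial symmetric functions one factor at a time, and the $Z_\kappa$ then follow by Gram–Schmidt orthogonalization. All this takes time $p(q)^{O(1)}$. Moments and cumulants up to order $q$ determine each other, and the centered moments, in polynomial time.

For the lower bound, say that a quantity is *obtainable from order $q_*$* if it is computed by a polynomial-time algorithm which may request values of $\mathbb E(\mathtt{CV}^q)$ with $q\le q_*$. Each request must have $n\ge q+4$ and list integer eigenvalues between $0$ and $n$.

**Theorem 2 (Unconditional reduction).** *The number of perfect matchings of a bipartite graph with $m$ vertices and degrees at most three is obtainable from order $q_*=O(m^2\log^2m)$.*

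Here $\sqrt{q_*}/\log q_*=O(m)$. An algorithm for (M) or (C) running in time (3) would therefore count perfect matchings in time $2^{o(m)}$, contrary to section 2.2. Theorem 1 thus follows from Theorem 2, proved in sections 3.2 to 3.6, and from Lemma 8 on signs.

### 3.2 Negative dimensions

Genuine configurations give access to (2) at arguments which correspond to no configuration.

**Lemma 1.** *Let $s\ge2q$ be an integer, with $q$ and $s$ written in unary, and let $\mathbf x,\mathbf y\in\mathbb Q^q$. Then $\Phi_q(\mathbf x,\mathbf y;-s)$ is obtainable from order $q$.*

*Proof.* The case $q\le1$ is trivial. By weighted homogeneity, assume that $\mathbf x$ and $\mathbf y$ are integral. By section 2.1,

$$
\Psi(\mathbf x,\mathbf y,d)=(2q)!\prod_{c=1-q}^{2q-2}(d+c)^q\;\Phi_q(\mathbf x,\mathbf y;d)
$$

is a polynomial with integer coefficients. At $d=-s$ the multiplier is non-zero, and $\Psi$ has polynomially many bits. By the Chinese remainder theorem, it suffices to find this value modulo the first polynomially many primes $\ell>q$.

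The matrix $(j^r)_{1\le j,r\le q}$ is invertible modulo $\ell$. Choose $m_1,\dots,m_q\in\{1,\dots,\ell\}$ with $\sum_jm_jj^r\equiv x_r$ for $1\le r\le q$. Choose $d\equiv-s$ with $q\ell\le d<(q+1)\ell$, so that $d\ge q+3$. Let $\boldsymbol\lambda$ contain each $j$ with multiplicity $m_j$, padded with zeros, and build $\boldsymbol\mu$ from $\mathbf y$ in the same way. The moment of these spectra gives a value of $\Psi$ congruent to the one sought. ∎

### 3.3 A differential formula for the moments

Fix $N\ge2$, and let $\mathbf z,\mathbf b$ be vectors of $N$ variables. The symbol $c_N$ stands for non-zero constants depending only on $N$. Put

$$
\Delta(\mathbf z)=\prod_{k<l}(z_k-z_l),\qquad [a]_\nu=\prod_{i\ge1}(a-2i+2)_{\nu_i},
$$

where $(a)_r$ is the rising factorial. In this section, $P_\nu$ and $Q_\nu$ are the Jack polynomials of parameter $1/2$ in $N$ variables, and $\nu$ has at most $N$ parts. The entire function

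$$
\mathcal J(\mathbf z,\mathbf b)=\sum_\nu Q_\nu(\mathbf z)P_\nu(\mathbf b)/[2N]_\nu
$$

is the quaternionic analog of the RV moment generating function. It is known to be a finite combination of exponentials with rational functions as coefficients (Chalykh and Veselov, 1990; Brézin and Hikami, 2003; Bergère and Eynard, 2009). We need the following form of this fact.

**Lemma 2 (proved in the Appendix).** *There is a polynomial $\chi(\mathbf z,\mathbf b)$ such that*

$$
\mathcal J(\mathbf z,\mathbf b)=c_N\sum_{\pi\in\mathcal S_N}\frac{\chi(\pi\mathbf z,\mathbf b)\,e^{\langle\pi\mathbf z,\mathbf b\rangle}}{\Delta(\pi\mathbf z)^3\Delta(\mathbf b)^3} . \tag{4}
$$

*It has degree at most $N-1$ in each variable, and its part of highest total degree in $\mathbf z$ is $\Delta(\mathbf z)\Delta(\mathbf b)$.*

*Moreover, fix some disjoint pairs $\{k,l\}$. Suppose that $b_k-b_l\to\gamma_k-\gamma_l\ne0$ for these pairs, while all other differences tend to infinity in absolute value. Then, coefficientwise in $\mathbf z$,*

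$$
\frac{\chi(\mathbf z,\mathbf b)}{\Delta(\mathbf b)}\longrightarrow\Delta(\mathbf z)\prod_{\text{pairs}}\Big(1-\frac2{(z_k-z_l)(\gamma_k-\gamma_l)}\Big). \tag{5}
$$

Expand

$$
\Delta(\mathbf z)\chi(\mathbf z,\mathbf b)=\sum_{\mathbf j\in\{0,\dots,2N-2\}^N}a_{\mathbf j}(\mathbf b)\,z_1^{j_1}\cdots z_N^{j_N}.
$$

The reduction will never need to compute the polynomials $a_{\mathbf j}$.

**Lemma 3.** *Let $s\ge2N-1$ be an integer, and let $w(t)=\sum_rw_rt^r$ be a formal series with $w_0=1$. Define $\mathbf x$ and $\mathbf y(\mathbf b)$ by*

$$
\exp\sum_{r\ge1}\frac{(-1)^{r-1}x_rt^r}r=g(t):=\sum_{r\ge0}(s)_rw_rt^r,\qquad y_r(\mathbf b)=2(-1)^{r-1}\sum_kb_k^r .
$$

*Then, with $C=\prod_{i=0}^{N-1}(s-1)!/(s-1-2i)!$,*

$$
\sum_{\mathbf j}a_{\mathbf j}(\mathbf b)\prod_kb_k^{2N-1-s}\,\partial_{b_k}^{j_k}\big[b_k^{s-1}w(b_k)\big]=C\,\Delta(\mathbf b)^3\sum_{q\ge0}\Theta_q(\mathbf b), \tag{6}
$$

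*where $\Theta_q$ is a homogeneous polynomial of degree $q$, and*

$$
\Theta_q(\mathbf b)=\frac{\Phi_q(\mathbf x,\mathbf y(\mathbf b);-s)}{(-2)^q\,q!}\qquad\text{for }q\le s/2 . \tag{7}
$$

*Proof.* Expand $\prod_kg(b_k)=\sum_\nu g_\nu P_\nu(\mathbf b)$, and set $\Theta_q=\sum_{\nu\vdash q}g_\nu P_\nu(\mathbf b)/[s]_\nu$.

By duality, $Q^{(2)}_\kappa(\mathbf y(\mathbf b))=P_{\kappa'}(\mathbf b)$, which vanishes if $\kappa'$ has more than $N$ parts. By duality and (1), $P^{(2)}_\kappa(\mathbf x)=g_{\kappa'}$ for the remaining $\kappa$. At $d=-s$, the denominator in (2) is $(-1)^q[s]_{\kappa'}$. This gives (7).

Each degree of (6) involves finitely many $w_r$, so we may assume that $w$ is a polynomial. Jack polynomials are orthogonal on the torus $|z_k|=1$ (Macdonald, 1995, VI, (10.35)–(10.37)):

$$
\oint Q_\nu(\mathbf z)P_{\tilde\nu}(\mathbf z^{-1})\,\Delta(\mathbf z)^4\prod_kz_k^{1-2N}dz_k=c_N\,\delta_{\nu\tilde\nu}\frac{[2N]_\nu}{[2N-1]_\nu}.
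$$

Adding $u=s-2N+1$ to all $N$ parts of $\nu$ multiplies $P_\nu(\mathbf z)$ by $\prod_kz_k^u$. Hence

$$
\oint\mathcal J(\mathbf z,\mathbf b)P_\nu(\mathbf z^{-1})\,\Delta(\mathbf z)^4\prod_kz_k^{-s}dz_k=\frac{c_N\,P_\nu(\mathbf b)\prod_kb_k^u}{[s]_\nu\prod_{i=0}^{N-1}(s-1-2i)!}.
$$

Multiply by $g_\nu$, sum over $\nu$, and insert (4). By symmetry, the $N!$ permutations contribute equally. Since

$$
\frac1{2\pi i}\oint z^je^{zb}z^{-s}g(1/z)\,dz=\frac{\partial_b^j[b^{s-1}w(b)]}{(s-1)!},
$$

we obtain (6) up to a factor depending only on $N$. For $w=1$ and $s\to\infty$, both sides of (6) are equivalent to $s^{N(N-1)}\Delta(\mathbf b)^3$. The factor is therefore one. ∎

### 3.4 Changing the variable

Formula (6) involves up to $2N-2$ derivatives of $w$ at each of $N$ points. Prescribing them by interpolation would take a polynomial $w$ of degree about $2N^2$, hence moments of order about $N^3$. We use instead a multivalued $w$, which becomes single-valued after a substitution $b=\varphi(v)$.

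Let $\varphi,S,h$ be polynomials with rational coefficients such that

$$
\deg\varphi,\ \deg S\le D,\qquad\varphi(0)=S(0)=0,\qquad\varphi'(0)\,h(0)\neq0 .
$$

Put $q_*=N\deg h+7DN^2$ and $s=2q_*$. Define rational functions $h_j$ by

$$
\Big(\frac1{\varphi'(v)}\frac{d}{dv}\Big)^j\big[\varphi^{s-1}e^Sh\big]=\varphi^{s-1}e^S\,h_j .
$$

Finally, with $b_k=\varphi(v_k)$, set

$$
H(\mathbf v)=\prod_k\big(\varphi(v_k)\varphi'(v_k)^2\big)^{2N-2}\;\sum_{\mathbf j}a_{\mathbf j}(\mathbf b)\prod_kh_{j_k}(v_k). \tag{8}
$$

**Lemma 4.** *$H$ is a polynomial of total degree at most $q_*$. Its value at any $\mathbf v\in\mathbb Q^N$ is obtainable from order $q_*$.*

*Proof.* The functions $\tilde h_j=(\varphi\varphi'^2)^jh_j$ satisfy $\tilde h_0=h$ and

$$
\tilde h_{j+1}=\varphi\varphi'\,\tilde h_j'+\big((s-1-j)\varphi'^2-2j\varphi\varphi''+\varphi\varphi'S'\big)\tilde h_j . \tag{9}
$$

They are therefore polynomials of degree at most $\deg h+3Dj$. For $j\le2N-2$, the polynomial $(\varphi\varphi'^2)^{2N-2}h_j$ has degree at most $\deg h+6DN$. By Lemma 2, $a_{\mathbf j}(\mathbf b)$ has total degree at most $DN^2$ in $\mathbf v$. This proves the first claim.

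As $\varphi'(0)\ne0$, the relation $w(\varphi(v))=e^{S(v)}h(v)/h(0)$ defines a formal series $w$. Lemma 3 gives the following identity of formal series in $\mathbf v$:

$$
H(\mathbf v)=C\,h(0)^N\,\Delta(\mathbf b)^3\prod_k\varphi'(v_k)^{4N-4}e^{-S(v_k)}\;\sum_{q\ge0}\Theta_q(\mathbf b). \tag{10}
$$

Replace $\mathbf v$ by $t\mathbf v$. The left side has degree at most $q_*$ in $t$. Thus $H(\mathbf v)$ is the sum of the coefficients of $t^0,\dots,t^{q_*}$ on the right side. Since $b_k=O(t)$, only the terms $q\le q_*$ contribute.

For these terms, $\Theta_q(\varphi(tv_1),\dots,\varphi(tv_N))$ is a polynomial in $t$ of degree at most $Dq$. It is found by interpolation from (7) and Lemma 1. The remaining operations are products, reversions, compositions, exponentials and logarithms of rational series truncated at order $q_*$. They take polynomial time. ∎

Identity (10) is an expansion at the origin, where $\varphi$ is injective. The conclusion, however, holds at every $\mathbf v$, including points where $v_k$ and $v_l$ are far apart while $b_k$ and $b_l$ are close.

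### 3.5 Pairing the variables

A *layout* consists of $N$ distinct rational points $(\beta_k,\zeta_k)$, called *sites*, with $\beta_k\neq0$ and no abscissa used more than twice. Two sites with the same abscissa form a *pair*. To a layout we attach the polynomial

$$
F(\mathbf z)=\Delta(\mathbf z)^2\prod_{\text{pairs }\{k,l\}}\Big(1-\frac{\zeta_k-\zeta_l}{z_k-z_l}\Big). \tag{11}
$$

**Lemma 5.** *Fix $J$. Suppose that the sites lie on $J$ given rational lines $\zeta=\sigma_i\beta+\tau_i$, and let $r_k\in\{0,\dots,4\}$. Then the coefficient of $\prod_k\xi_k^{r_k}$ in $F(\boldsymbol\zeta+\boldsymbol\xi)$ is obtainable from order $O(N^2)$.*

*Proof.* Assign to each site a line $i_k\in\{1,\dots,J\}$ containing it. Put $\gamma_k=1/(\zeta_k-\zeta_l)$ if $k$ is paired with $l$, and $\gamma_k=0$ if $k$ is unpaired. Let $\omega(v)=v(v-1)\cdots(v-J)$. Let $\sigma(v),\tau(v)$ be the polynomials of degree less than $J$ with $\sigma(i)=\sigma_i$ and $\tau(i)=\tau_i$. For a large parameter $R$, set

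$$
\varphi=R^3\omega,\qquad S=\frac{\sigma\varphi^2}{2R}+\tau\varphi,\qquad v_k=i_k+\frac{R\beta_k+\gamma_k}{R^3\,\omega'(i_k)},\qquad h(v)=\prod_k(v-v_k)^{r_k}.
$$

Lemma 4 applies with $D=3J+1$. Both $q_*=O(N^2)$ and $s$ are independent of $R$.

*The limit.* Let $R\to\infty$, the layout being fixed. Then

$$
b_k=\varphi(v_k)=R\beta_k+\gamma_k+O(1/R).
$$

By (5), the polynomial $\sum_{\mathbf j}a_{\mathbf j}(\mathbf b)\mathbf z^{\mathbf j}/\Delta(\mathbf b)$ tends to $F(\mathbf z)$.

Let $v_k(\eta)$ be the solution of $\varphi(v)=b_k+\eta$ near $i_k$. The following estimates are uniform for bounded complex $\eta$. Since $v_k(\eta)=i_k+O(R^{-2})$,

$$
S(v_k(\eta))=\frac{\sigma_{i_k}(b_k+\eta)^2}{2R}+\tau_{i_k}(b_k+\eta)+O(1/R),
$$

and so $S(v_k(\eta))-S(v_k)\to\zeta_k\eta$.

Next, $v_k(\eta)-v_k=(1+o(1))\,\eta/\varphi'(v_k)=O(R^{-3})$. Distinct sites on one line have distinct abscissas, so $|v_k-v_l|$ is at least of order $R^{-2}$ for $l\neq k$. With $\theta_k=\varphi'(v_k)^{-r_k}\prod_{l\ne k}(v_k-v_l)^{r_l}$, it follows that

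$$
\Big(\frac{b_k+\eta}{b_k}\Big)^{s-1}e^{S(v_k(\eta))-S(v_k)}\,\frac{h(v_k(\eta))}{\theta_k}\longrightarrow\eta^{r_k}e^{\zeta_k\eta}.
$$

These functions are holomorphic, so their derivatives at $\eta=0$ converge as well. The $j$-th derivative gives

$$
h_j(v_k)/\theta_k\longrightarrow\partial_z^{r_k}z^j\big|_{z=\zeta_k}.
$$

Substituting in (8),

$$
\frac{H(\mathbf v)}{\Delta(\mathbf b)\prod_k\theta_k\big(\varphi(v_k)\varphi'(v_k)^2\big)^{2N-2}}\longrightarrow\big(\partial_1^{r_1}\cdots\partial_N^{r_N}F\big)(\boldsymbol\zeta). \tag{12}
$$

*Its exact computation.* By (8) and (9), $H(\mathbf v)$ is a Laurent polynomial in $R$, with exponents bounded polynomially in $N$. Interpolate it by Lemma 4 at consecutive integers $R>1+\max_k(|\beta_k|+|\gamma_k|)$. For these values all $v_k$ are positive, so $h(0)\ne0$. The denominator in (12) is an explicit rational function of $R$, computable in polynomial time. The limit is read from the leading terms, and division by $\prod_kr_k!$ gives the coefficient. ∎

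### 3.6 Counting perfect matchings

Let $G$ be a simple bipartite graph with equally many left and right vertices, and degrees $\delta_u\in\{1,2,3\}$. Label its vertices by distinct rationals $\zeta_u$.

Give each vertex $u$ one site $(u,e)$ for every incident edge $e$, and one extra site $(u,*)$, all with ordinate $\zeta_u$. Choose the abscissas so that the pairs are exactly the two ends of each edge. Take the following exponents.

| | $r_{(u,e)}$ | $r_{(u,*)}$ |
|---|---|---|
| $u$ on the left | $\delta_u$ | $\delta_u+1$ |
| $u$ on the right | $\delta_u+1$ | $\delta_u-1$ |

**Lemma 6.** *The coefficient of $\prod_k\xi_k^{r_k}$ in $F(\boldsymbol\zeta+\boldsymbol\xi)$ is the number of perfect matchings of $G$, times a non-zero rational computable in polynomial time.*

*Proof.* Let $\boldsymbol\xi_u$ collect the $\delta_u+1$ variables at $u$. Writing each edge as $e=uu'$ with $u$ on the left,

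$$
F(\boldsymbol\zeta+\boldsymbol\xi)=U(\boldsymbol\xi)\prod_u\Delta(\boldsymbol\xi_u)^2\prod_{e=uu'}\big(\xi_{(u,e)}-\xi_{(u',e)}\big).
$$

Here $U$ is an explicit product of differences $z_k-z_l$ between sites at distinct vertices, so $U(\mathbf 0)\ne0$. The rest is homogeneous of degree $\sum_u\delta_u(\delta_u+1)+|E|=\sum_kr_k$. Hence $U$ may be replaced by $U(\mathbf 0)$.

Expand the product over the edges as in Alon and Tarsi (1992): each edge gives one factor to one of its ends. Since $\Delta(\boldsymbol\xi_u)^2$ is homogeneous, a left vertex must receive exactly one factor, and a right vertex all but one. The edges giving their factor to the left therefore form a perfect matching. The sign is the same for all perfect matchings.

It remains to extract, at each vertex of degree $\delta$, the coefficient in $\Delta^2$ of a monomial with exponents $(\delta+1,\delta-1,\delta,\dots,\delta)$. By symmetry, it does not depend on their order. Expand both Vandermonde determinants, and replace the exponents $i$ of the second by $\delta-i$. The contributions come from two arrangements of $0,\dots,\delta$ with difference $(1,-1,0,\dots,0)$. Such arrangements differ by the exchange of two consecutive values in the first two places. There are $\delta!$ contributions, all of one sign, so the coefficient is $-(-1)^{\delta(\delta+1)/2}\delta!\ne0$. ∎

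The sites must still be placed on a bounded number of lines. We adapt the bit-shift routing of de Bruijn networks (see Leighton, 1992).

**Lemma 7 (proved in the Appendix).** *Let $G$ be as above, with $m$ vertices. In polynomial time, one can replace each edge by a path of odd length $O(\log m)$, and label the resulting vertices by distinct positive integers $\zeta_u$, with the following property. There are $21$ rational affine maps $\psi_j$ such that each edge can be directed as $u\to u'$ with $\zeta_{u'}=\psi_j(\zeta_u)$ for some $j$.*

*Proof of Theorem 2.* If the two sides have different sizes, or a vertex is isolated, the answer is zero. Otherwise apply Lemma 7. Paths of odd length preserve bipartiteness, the balance of the sides, and the number of perfect matchings.

Let the integer $W$ exceed all labels. For an edge $u\to u'$ of type $j$, give both its sites the abscissa $\zeta_u+jW$. Give $(u,*)$ the abscissa $\zeta_u+22W$. Since $u$ and $j$ determine the edge, the pairs are exactly the edges.

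There are $N=O(m\log m)$ sites. They lie on the $43$ lines

$$
\zeta=\beta-jW\quad(j\le22),\qquad\qquad\zeta=\psi_j(\beta-jW)\quad(j\le21).
$$

Lemmas 5 and 6 give the number of perfect matchings from order $O(N^2)=O(m^2\log^2m)$. ∎

### 3.7 The sign of the odd moments

An odd centered moment vanishes when one spectrum is symmetric about its mean. It is also an affine function of the highest spectral moment that it involves. Its value can therefore be located by bisection near a symmetric spectrum, and then extrapolated.

**Lemma 8 (proved in the Appendix).** *For rational spectra and $n\ge q+4$, the moment $\mathbb E(\mathtt{CV}^q)$ can be computed in polynomial time from answers to (S) at odd orders at most $q+3$.*

Together with Theorem 2, this gives the lower bound for (S) and completes the proof of Theorem 1. Corollary 1 follows, since an approximation within a positive factor reveals the sign.

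### 3.8 The product formulas, revisited

For formulas which are sums of products of spectral quantities, as Bavaud's are, expansion (2) easily gives an unconditional bound.

**Proposition 1.** *Let $n>q\ge2$. The least number of terms in an identity $\mathbb E(\mathtt{CV}_c^q)=\sum_if_i(\boldsymbol\lambda)g_i(\boldsymbol\mu)$, valid for all spectra and with arbitrary real functions $f_i,g_i$, is $p(q)-p(q-1)$.*

*Proof.* For $d\ge q$, the denominators in (2) are positive and the $Z_\kappa$ form a basis. So $\Phi_q$ is a positive definite bilinear form in the monomials $\prod_ix_{\rho_i}$ and $\prod_iy_{\rho_i}$, with $\rho\vdash q$.

The centered moment is the moment of the centered spectra, for which $x_1=y_1=0$. This leaves the principal submatrix indexed by the $p(q)-p(q-1)$ partitions with no part equal to one. That submatrix is invertible. The surviving monomials are linearly independent, because $x_2,\dots,x_q$ are algebraically independent on centered spectra when $d\ge q$. ∎

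For $q=2,3,4,5,6$, the numbers of terms are $1,1,2,2,4$. A single product occurs only for $q=2$ and $q=3$.

## 4 Discussion and conclusion

The enumeration of pairings in the Weingarten calculus can be replaced by a sum over partitions, at cost $\exp(O(\sqrt q))$. Under #ETH, no further identity or algorithm can lower the exponent $1/2$, even if only the sign of an odd centered moment is wanted.

The bound concerns the worst case, with a number of objects growing polynomially with the size of the encoded graph. It does not exclude fast methods for fixed $n$ or for special spectra, as (13) below shows for univariate configurations. Nor does it concern Monte Carlo estimates of significance levels.

A factor $\log q$ separates the exponents of the two bounds. It comes entirely from the path lengths in Lemma 7, since Lemma 5 uses orders only quadratic in the number of sites. Whether #ETH also excludes time $\exp(o(\sqrt q))L^{O(1)}$ remains open.

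## Appendix: Proofs

**Proof of Lemma 2.** Let $\sigma_{ij}$ exchange $b_i$ and $b_j$. The Dunkl kernel $E_\theta(\mathbf z,\mathbf b)$ is the analytic joint eigenfunction of the commuting operators

$$
\mathcal T_i=\partial_{b_i}+\theta\sum_{j\ne i}\frac{1-\sigma_{ij}}{b_i-b_j},
$$

with eigenvalues $z_i$ and value $1$ at $\mathbf b=\mathbf 0$. Let $\mathcal J_\theta$ be its average over the permutations of $\mathbf z$. We use three known facts:

- $\mathcal J_2=\mathcal J$ (Baker and Forrester, 1998; see Rösler, 2020, (2.5));
- $\mathcal J_1=c_N\det(e^{z_ib_j})/(\Delta(\mathbf z)\Delta(\mathbf b))$ (Harish-Chandra, 1957);
- the shift principle $\sum_\pi\operatorname{sgn}(\pi)E_1(\pi\mathbf z,\mathbf b)=c_N\Delta(\mathbf z)\Delta(\mathbf b)\mathcal J_2(\mathbf z,\mathbf b)$ (Opdam, 1993; see also Dunkl, 1995).

Take $\theta=1$. The third fact gives $\Delta(\mathcal T)\mathcal J_1=c_N\Delta(\mathbf z)^2\Delta(\mathbf b)\mathcal J$. With

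$$
\mathcal D_i=\Delta(\mathbf b)\,\mathcal T_i\,\Delta(\mathbf b)^{-1}=\partial_{b_i}+\sum_{j\ne i}(b_i-b_j)^{-1}\sigma_{ij},
$$

this reads $\mathcal J=c_N\Delta(\mathbf z)^{-3}\Delta(\mathbf b)^{-2}\,\Delta(\mathcal D)\det(e^{z_ib_j})$.

Let $\rho(\mathbf z,\mathbf b)$ be the coefficient of $e^{\langle\mathbf z,\mathbf b\rangle}$ in $\Delta(\mathcal D)\det(e^{z_ib_j})$. It is a polynomial in $\mathbf z$ and the $(b_i-b_j)^{-1}$, whose part of highest degree in $\mathbf z$ is $\Delta(\mathbf z)$. Antisymmetry in $\mathbf z$ gives (4) with $\chi=\Delta(\mathbf b)\rho$.

The exponentials in (4) are linearly independent over the rational functions, and $\mathcal J(\mathbf z,\mathbf b)=\mathcal J(\mathbf b,\mathbf z)$. Hence $\chi(\mathbf z,\mathbf b)=\chi(\mathbf b,\mathbf z)$. The reduced denominator of $\chi$ is free of $\mathbf z$, hence also of $\mathbf b$, so $\chi$ is a polynomial. As $\rho$ stays bounded when one $b_k$ tends to infinity, $\chi$ has degree at most $N-1$ in $b_k$. By symmetry, the same holds in $z_k$.

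For (5), expand $\Delta(\mathcal D)$ into words in the operators $\partial_{b_i}$ and $(b_i-b_j)^{-1}\sigma_{ij}$. Suppose that a word contains a transposition which is not one of the pairs, and consider the leftmost one. All transpositions to its left preserve the set of pairs. Every term produced by this word therefore contains the inverse of a diverging difference, while its other factors stay bounded. Such words vanish in the limit.

We may thus replace $\mathcal D_k$ by $\mathcal D_k^0=\partial_{b_k}+(b_k-b_l)^{-1}\sigma_{kl}$ if $k$ is paired with $l$, and by $\mathcal D_k^0=\partial_{b_k}$ if $k$ is unpaired. These operators commute. The only part of the determinant which now contributes to $e^{\langle\mathbf z,\mathbf b\rangle}$ is

$$
V=\prod_{\text{pairs}}\big(e^{z_kb_k+z_lb_l}-e^{z_lb_k+z_kb_l}\big)\prod_{k\text{ unpaired}}e^{z_kb_k}.
$$

For a pair, direct calculation gives

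$$
(\mathcal D^0_k-\mathcal D^0_l)V=\Big(\partial_{b_k}-\partial_{b_l}-\frac2{b_k-b_l}\Big)V,
$$

$$
(\mathcal D^0_k-\mathcal D^0_l)^2V=(z_k-z_l)^2V,\qquad(\mathcal D^0_k+\mathcal D^0_l)V=(z_k+z_l)V .
$$

The polynomial $\Delta(\mathbf z)/\prod_{\text{pairs}}(z_k-z_l)$ is symmetric within each pair. Evaluated at $\mathcal D^0$, it therefore multiplies $V$ by its value at $\mathbf z$. Each remaining factor $\mathcal D^0_k-\mathcal D^0_l$ multiplies the coefficient of $e^{\langle\mathbf z,\mathbf b\rangle}$ by $z_k-z_l-2/(b_k-b_l)$. This proves (5). ∎

**Proof of Lemma 7.** Put $B=\lceil\log_2m\rceil+2$. Identify the vertices with distinct odd integers of exactly $B$ bits. By König's edge colouring theorem, the edges split in polynomial time into three matchings, numbered $c=1,2,3$.

For an edge $uu'$ of matching $c$, with $u$ on the left, define for $0\le j\le B$

$$
X_j=\big\lfloor(2^Bu+u')/2^{B-j}\big\rfloor,\qquad Y_j=2^j(2^Bu+u')\bmod4^B .
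$$

Replace the edge by the directed path with labels

$$
u,\qquad X_j+(2c-1)4^B\ \ (j=0,\dots,B),\qquad Y_j+2c\,4^B\ \ (j=0,\dots,B),\qquad u' .
$$

Its length is $2B+3$.

The quotient of a label by $4^B$ identifies the matching and the half of the path, and is zero for the original vertices. The number $X_j$ has $B+j$ bits, of which the first $B$ spell $u$. The number $Y_j$ ends in exactly $j$ zeros, preceded by the bits of $u'$. Within a matching, either end determines the edge. All labels are therefore distinct.

Finally,

$$
X_0=u,\quad X_{j+1}\in\{2X_j,\,2X_j+1\},\quad Y_0=X_B,\quad Y_{j+1}\in\{2Y_j,\,2Y_j-4^B\},\quad u'=Y_B/2^B .
$$

Seven affine maps thus suffice for each of the three matchings. ∎

**Proof of Lemma 8.** It suffices to compute the centered moments of orders at most $q$. Adding a constant to a spectrum leaves $\mathtt{CV}_c$ unchanged, so negative eigenvalues may be used in requests. Below, "close" means within $2^{-k}$, for a suitable $k$ polynomial in the input length.

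*Step 1: the polynomial to be evaluated.* Fix an odd $p$ with $3\le p\le q+3\le d$. Describe a centered spectrum $\boldsymbol\lambda$ by the coefficients of $\prod_\alpha(1-t\lambda_\alpha)=1+\sum_{r=2}^dc_rt^r$, and write

$$
\mathbb E(\mathtt{CV}_c^p)=\Gamma(\mathbf c,\boldsymbol\mu).
$$

By (2) and Newton's identities, $\Gamma$ is a polynomial of degree at most $p$ in each of $\mathbf c$ and $\boldsymbol\mu$. Its coefficients have an explicit common denominator, and an explicit bound on the sum of their absolute values, both of polynomial bit length. These bounds govern all the precisions below. By weighted homogeneity,

$$
\Gamma(\mathbf c,\boldsymbol\mu)=\gamma(\boldsymbol\mu)\,c_p+(\text{terms free of }c_p).
$$

For $\boldsymbol\mu^\circ=(1,0,\dots,0)$, we have $\mathtt{CV}=\sum_\alpha\lambda_\alpha t_{\alpha1}^2$. The polar decomposition of a standard normal vector then gives

$$
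\Gamma(\mathbf c,\boldsymbol\mu^\circ)=\frac{p!}{(d/2)_p}\,[t^p]\Big(1+\sum_rc_rt^r\Big)^{-1/2}. \tag{13}
$$

In particular, $\gamma(\boldsymbol\mu^\circ)<0$.

Let $\mathbf c^\circ$ describe the centered version of $\boldsymbol\mu^\circ$. Exchanging the two spectra in (13) computes $\Gamma(\mathbf c^\circ,\boldsymbol\mu)$ in polynomial time. Moreover, $\Gamma(\mathbf c^\circ,\boldsymbol\mu^\circ)$ is the centered moment $m_p$ of the beta law with parameters $1/2$ and $(d-1)/2$. It is positive, by the recursion

$$
(d/2+k)\,m_{k+1}=k\big[(1-2/d)\,m_k+(d-1)d^{-2}\,m_{k-1}\big],
$$

which follows from integration by parts.

By interpolation along the segment from $\boldsymbol\mu^\circ$ to $\boldsymbol\mu$, it suffices to treat $\boldsymbol\mu$ close to $\boldsymbol\mu^\circ$. We may then assume that $\gamma(\boldsymbol\mu)$ and $\Gamma(\mathbf c^\circ,\boldsymbol\mu)$ are within a factor two of their values at $\boldsymbol\mu^\circ$. It now suffices to compute

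$$
\varrho(\mathbf c)=\Gamma(\mathbf c,\boldsymbol\mu)/\gamma(\boldsymbol\mu)
$$

for rational $\mathbf c$, since $\varrho(\mathbf c^\circ)$ then reveals $\gamma(\boldsymbol\mu)$.

*Step 2: bisection.* Let $\mathbf c^*$ describe the symmetric spectrum $\lambda_\alpha=2\alpha-d-1$. As $p$ is odd, $\varrho(\mathbf c^*)=0$. Put $\delta=d^{-d}$. If $\|\mathbf c-\mathbf c^*\|_\infty\le\delta$, the polynomial $t^d+\sum_rc_rt^{d-r}$ alternates in sign at $-d,-d+2,\dots,d$. It then has $d$ real roots, computable to any polynomial number of bits in polynomial time.

By interpolation along the segment from $\mathbf c^*$ to $\mathbf c$, assume $\mathbf c$ so close to $\mathbf c^*$ that $\|\mathbf c-\mathbf c^*\|_\infty\le\delta/2$ and $|\varrho(\mathbf c)|\le\delta/2$. Subtracting $\eta\in[-\delta/2,\delta/2]$ from $c_p$ gives a real spectrum with centered moment $\gamma(\boldsymbol\mu)(\varrho(\mathbf c)-\eta)$.

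Round this spectrum to rationals and request the sign. Given a tolerance $\varepsilon$ of polynomial bit length, polynomial precision ensures that the answer compares $\varrho(\mathbf c)$ with $\eta$ correctly whenever they differ by more than $\varepsilon$. During bisection on $\eta$, the number $\varrho(\mathbf c)$ therefore stays within $\varepsilon$ of the current interval. It is a rational of polynomial bit length, so continued fractions recover it exactly once $\varepsilon$ is small enough. This computes $\Gamma$ at all rational arguments.

*Step 3: even orders.* Let $\mathbf M_c$ be the diagonal matrix of the centered spectrum $\boldsymbol\mu$. For a symmetric $d\times d$ matrix $\mathbf A$, put

$$
G_p(\mathbf A)=\mathbb E\big[\operatorname{Tr}(\mathbf A\mathbf T\mathbf M_c\mathbf T^\top)^p\big].
$$

For odd $p$ and rational $\mathbf A$, Step 2 computes $G_p(\mathbf A)$ from the characteristic polynomial of the traceless part of $\mathbf A$. With $\partial_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial A_{ij}$, differentiation under the expectation gives

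$$
\sum_{i,j,k}\partial_{ij}\partial_{jk}\partial_{ki}\,G_{p+3}=(p+3)(p+2)(p+1)\operatorname{Tr}(\mathbf M_c^3)\,G_p .
$$

For even $p\le q$, each derivative on the left is found by interpolation in at most three variables. This gives $G_p(\boldsymbol\Lambda)=\mathbb E(\mathtt{CV}_c^p)$ whenever $\operatorname{Tr}(\mathbf M_c^3)\ne0$. On the line from $\boldsymbol\mu^\circ$ to $\boldsymbol\mu$, that trace is a polynomial of degree at most three, non-zero at $\boldsymbol\mu^\circ$. A last interpolation along this line removes the restriction. ∎
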